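# A feasible projection scheme with optimal dimension-free complexity for monotone systems with Hölder continuous Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified Liu–Storey method of Kiri, Waziri and Ahmed (2023) solves convex constrained Lipschitz monotone equations to accuracy $\epsilon$ with $O(\epsilon^{-2})$ evaluations, but its trial points may be infeasible. We determine the cost of forbidding such points. Let the mapping be monotone and Lipschitz on $\mathbf R^n$, with a $\nu$-Hölder continuous Jacobian, $0<\nu\le1$, and a zero in a closed convex set with nonempty interior. We give a derivative-free scheme that uses $O(\epsilon^{-1-1/\nu})$ exact evaluations, all feasible, with a constant independent of $n$ and of the set. In sufficiently high dimension, no feasible derivative-free method, deterministic or randomized, has a better order, even on a box. For a general concave modulus of continuity of the Jacobian, such methods attain the dimension-free order $\epsilon^{-2}$ if and only if the modulus is Lipschitz. Finally, for $\nu<(\sqrt{13}-1)/6$, even deterministic feasible methods with exact Jacobians have a worse order in high dimension than the modified Liu–Storey method.

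**AMS subject classifications (2020):** Primary 90C60; Secondary 65H10, 47H05, 90C56.

**Keywords:** Monotone equations; Box constraints; Feasible method; Evaluation complexity; Lower bound.

## 1 Introduction

This article concerns the constrained system

$$F(x)=0,\qquad x\in\Phi,\tag{1}$$

where $\Phi\subset\mathbf R^n$ is closed and convex, and $F:\mathbf R^n\to\mathbf R^n$ satisfies

$$(F(x)-F(y))^T(x-y)\ge0,\qquad\forall x,y\in\mathbf R^n.\tag{2}$$

Often $\Phi$ is a box that describes the physical range of the variables. A simulation or an experiment may be unable to return $F(x)$ outside that range. Such constraints are called unrelaxable [8].

Many derivative-free methods for (1) use the hyperplane projection of Solodov and Svaiter [12], which Wang et al. [14] adapted to convex constraints. Kiri, Waziri and Ahmed [7] combined it with a three-term Liu–Storey direction. Their method, MLSTM, converges without differentiability of $F$, and their estimates imply that $O(\epsilon^{-2})$ evaluations give $\|F(x)\|\le\epsilon$. Recent work treats similar schemes without Lipschitz continuity [4] and gives rates for the unconstrained projection step under generalized Lipschitz conditions [16]. In [4, 7], the iterates belong to $\Phi$, but the line search evaluates $F$ at points that need not.

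Two families of methods avoid infeasible points. The first reduces $\|F\|$ over $\Phi$ [1, 9], and its general global theory does not guarantee a zero. The second solves the variational inequality defined by $F$ and $\Phi$. Cai et al. [2], extending Yoon and Ryu [17], reduce the residual of that inequality to $\epsilon$ with $O(\epsilon^{-1})$ feasible evaluations. Complexity bounds for higher-order methods appear in [6, 18]. However, the variational inequality is weaker than (1). For $F(v,w)=(1-w,v)$ and $\Phi=\{v\ge0\}$, it is solved by $(0,0)$, while the only zero is $(0,1)$.

Our aim is to find out how far the guarantee of [7] survives when every evaluation must be feasible. The answer depends on the continuity of $F'$, although derivative-free methods never evaluate $F'$. Suppose that $F$ is monotone and Lipschitz, $F'$ is $\nu$-Hölder continuous, and $\Phi$ has nonempty interior and contains a zero within a given distance of the starting point. The worst-case numbers of evaluations, over all dimensions, are as follows.

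| Methods | Evaluations |
|---|---|
| Feasible, values of $F$, deterministic or randomized | $\Theta(\epsilon^{-1-1/\nu})$ |
| Feasible, values of $F$ and $F'$, deterministic | $\Omega(\epsilon^{-2(1+\nu)/(\nu(2+3\nu))})$ |
| Unrestricted, values of $F$, deterministic | $\Theta(\epsilon^{-2})$, attained by MLSTM |

The first two rows are our main results, and we know of no earlier published bounds of this kind. The last row is elementary and is included for comparison.

Section 2 fixes the model. Section 3 presents the feasible scheme, and Section 4 proves that its order is optimal. Section 5 applies the same construction to Newton-type schemes, and Section 6 concludes.

## 2 Preliminaries

We use the Euclidean norm and the induced matrix norm, and write $F_k=F(x_k)$. Fix $x_0\in\Phi$, constants $L,R>0$, and a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A mapping satisfying (2) is *admissible* if the following hold.

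(i) There is $\tilde x\in\Phi$ with $F(\tilde x)=0$ and $\|x_0-\tilde x\|\le R$.

(ii) $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbf R^n$.

(iii) $F$ is differentiable and $\|F'(x)-F'(y)\|\le\omega(\|x-y\|)$ for all $x,y\in\mathbf R^n$.

The Hölder case is $\omega(t)=Ht^\nu$ with $0<\nu\le1$. Since $\omega$ is concave and nondecreasing,

$$\omega(t)\ge\omega(h)\min\{1,t/h\},\qquad t\ge0,\ h>0.\tag{3}$$

The projection $P_\Phi$ is nonexpansive and satisfies

$$(y-P_\Phi(y))^T(P_\Phi(y)-x)\ge0,\qquad y\in\mathbf R^n,\ x\in\Phi.\tag{4}$$

An *$\epsilon$-solution* is a point $x\in\Phi$ with $\|F(x)\|\le\epsilon$. A *method* knows $\Phi,x_0,L,R,\omega,\epsilon$ and evaluates $F$ exactly at a sequence of points. Each point is a measurable function of the earlier values and, for a randomized method, of a random seed. The method is *feasible* if these functions take their values in $\Phi$. Its *cost* is the index of the first evaluation point that is an $\epsilon$-solution. Projections and other arithmetic are not counted.

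For the lower bounds, write $x=(v,u)\in\mathbf R\times\mathbf R^D$, where $D=n-1$. We call $\Phi$ *flat at $x_0$* if, after a rigid change of coordinates,

$$x_0=0,\qquad\{(0,u):\|u\|\le R\}\subset\Phi\subset\{(v,u):v\ge0\}.\tag{5}$$

The orthant $\mathbf R^n_+$ and the box $[0,2R]^n$ are flat at $(0,R,\dots,R)$. When $R\le1/2$, so is the set $\{x\ge0:\sum x_i\le n\}$ used in the experiments of [7].

**Note.** The cost of MLSTM follows from inequalities (19), (23), (36) and (39) of [7]. For its directions $d_k$, steps $t_k$ and trial points $z_k=x_k+t_kd_k$, they give

$$c_1\|F_k\|\le\|d_k\|\le c_2\|F_k\|,\qquad c_3\le t_k\le c_4,$$

$$\|x_{k+1}-\tilde x\|^2\le\|x_k-\tilde x\|^2-c_5\frac{t_k^4\|d_k\|^4}{\|F(z_k)\|^2}.$$

The positive constants depend only on $L$ and the parameters of the method. Since $\|F(z_k)\|\le(1+Lc_2c_4)\|F_k\|$, each iteration reduces the squared distance by at least a fixed multiple of $\|F_k\|^2$. Since $t_k\ge c_3$, each line search makes a bounded number of trials. The cost is therefore $O(1+R^2/\epsilon^2)$, without assumption (iii).

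## 3 Motivation, algorithm and complexity of the feasible scheme

Let $\Phi_\delta$ be the set of points within distance $\delta$ of $\Phi$. The zero $\tilde x$ lies in its interior, so the variational inequality on $\Phi_\delta$ has no solutions other than zeros of $F$. We apply the forward-backward-forward step of Tseng [13] to $\Phi_\delta$, and replace each value outside $\Phi$ by an extrapolation from inside. A step gains an amount proportional to $\delta\epsilon/R$ and loses an amount proportional to $\delta\omega(\delta)$. This balance determines $\delta$.

Suppose that $\Phi$ contains the closed ball with center $x^\circ$ and radius $\rho>0$. For $p\in\Phi$ and $\|z-p\|\le\delta$, set

$$\mu=\min\Big\{1,\frac{\delta}{\|x^\circ-p\|+\rho}\Big\},\qquad p'=(1-\mu)p+\mu x^\circ,\qquad p''=p'+\frac{\mu\rho}{\delta}(z-p),$$

$$E(p,z)=F(p)+\frac{\delta}{\mu\rho}\big(F(p'')-F(p')\big).\tag{6}$$

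**Algorithm 1. Feasible projection scheme**

**Step 0:** Given $\epsilon>0$ and $x_0\in\Phi$, put $t=1/(2L)$ and $k=0$. Choose $\delta>0$ with

$$\delta\le\frac{\epsilon}{3L},\qquad\omega(\delta)\le\frac{\epsilon}{8R}.\tag{7}$$

**Step 1:** Evaluate $F_k$, and stop if $\|F_k\|\le\epsilon$.

**Step 2:** Put $y_k=x_k-tF_k$ and $p_k=P_\Phi(y_k)$. Let $z_k$ be the point of the segment $[p_k,y_k]$ at distance $\min\{\delta,\|y_k-p_k\|\}$ from $p_k$.

**Step 3:** Compute

$$x_{k+1}=P_\Phi\big[z_k-t\big(E(p_k,z_k)-F_k\big)\big].$$

**Step 4:** Increase $k$ by one and return to Step 1.

**Lemma 1.** The points $p'$ and $p''$ belong to $\Phi$. Under (iii),

$$\|E(p,z)-F(z)\|\le2\delta\omega(\delta).$$

*Proof.* Both points are convex combinations of $p$ and a point of the ball, so they are feasible. By the choice of $\mu$, both lie within distance $\delta$ of $p$. Integrating $F'$ along $[p',p'']$ and along $[p,z]$ shows that $E(p,z)$ and $F(z)$ each differ from $F(p)+F'(p)(z-p)$ by at most $\omega(\delta)\|z-p\|$. □

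**Lemma 2.** Let $F$ be admissible. If $\|F_k\|>\epsilon$ and $\|x_k-\tilde x\|\le R$, then

$$\|x_{k+1}-\tilde x\|\le\|x_k-\tilde x\|-\frac{\delta\epsilon}{8LR}.$$

*Proof.* Put $r_k=y_k-z_k$ and

$$\hat x=z_k-t(F(z_k)-F_k)=x_k-r_k-tF(z_k).$$

If $r_k\ne0$, then $r_k$ is a positive multiple of $y_k-p_k$, and $z_k-p_k=\delta r_k/\|r_k\|$. Hence (4) gives $r_k^T(z_k-\tilde x)\ge\delta\|r_k\|$. Also, $F(z_k)^T(z_k-\tilde x)\ge0$ by (2), and $\|\hat x-z_k\|\le\frac12\|x_k-z_k\|$ by (ii). Therefore

$$\begin{aligned}\|\hat x-\tilde x\|^2&=\|x_k-\tilde x\|^2-\|x_k-z_k\|^2+\|\hat x-z_k\|^2-2(x_k-\hat x)^T(z_k-\tilde x)\\&\le\|x_k-\tilde x\|^2-\tfrac34\|x_k-z_k\|^2-2\delta\|r_k\|.\end{aligned}$$

We have $\frac34s^2\ge2\delta s-\frac43\delta^2$ for every $s$, and $\|x_k-z_k\|+\|r_k\|\ge t\|F_k\|$. With (7), these give

$$\|x_k-\tilde x\|^2-\|\hat x-\tilde x\|^2\ge\frac{\delta\epsilon}{L}-\frac43\delta^2\ge\frac{\delta\epsilon}{2L}.$$

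Both distances are at most $R$, so they differ by at least $\delta\epsilon/(4LR)$. Finally, nonexpansiveness, Lemma 1 and (7) yield

$$\|x_{k+1}-\tilde x\|\le\|\hat x-\tilde x\|+2t\delta\omega(\delta)\le\|\hat x-\tilde x\|+\frac{\delta\epsilon}{8LR}.\qquad□$$

**Theorem 1.** Let $\Phi$ have nonempty interior. Algorithm 1 is feasible, and its cost on every admissible mapping is at most

$$1+\frac{32LR^2}{\epsilon\delta}.$$

*Proof.* By induction, Lemma 2 applies until the algorithm stops. Hence at most $8LR^2/(\epsilon\delta)$ iterations are completed. Each uses four evaluations, which are feasible by Lemma 1. The last stopping test uses one more. □

The modulus need not be known. One can try $\delta=2^{-j}\epsilon/(3L)$ for $j=0,1,\dots$, restarting from $x_0$ whenever the iteration bound is exceeded. This increases the bound by at most a constant factor.

On a box whose sides are at least $\delta$, the point $2p_k-z_k$ is feasible. Formula (6) can then be replaced by $2F(p_k)-F(2p_k-z_k)$, with the same error bound. Extension by reflection is classical; see [5].

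## 4 Lower bounds and discussions

We now modify a monotone system so that feasible points have residual at least $2\epsilon$ until the method discovers a hidden direction. The main ingredient is a planar mapping. It vanishes on a half-strip, and along the boundary ray one component decreases linearly while the other stays bounded.

Let $\varphi(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. Put

$$\theta(w)=w-\varphi(w-1)+\varphi(-w-1),\qquad\psi(v)=\varphi(-v)-\varphi(-v-1).$$

The following facts are read off from these formulas.

- The derivatives $\varphi',\theta',\psi'$ are $1$-Lipschitz, and $0\le\varphi',\theta',\psi\le1$.
- $\theta(w)=w$ for $|w|\le1$, and $\theta(w)=\pm\frac32$ for $\pm w\ge2$.
- $\psi(v)=0$ for $v\ge0$, $\psi(v)=1$ for $v\le-2$, and $(\psi')^2\le\min\{1,2\psi\}$.

Define

$$s=s(v,w)=w-(1-\psi(v))\theta(w),\qquad G(v,w)=\big(-s,\ s-\varphi(s-v-4)\big).\tag{8}$$

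**Lemma 3.** The mapping $G$ has the following properties.

(a) $G=0$ and $G'=0$ whenever $v\ge0$ and $|w|\le1$.

(b) $G(0,w)=(\frac32-w,\frac92)$ for $w\ge7$.

(c) The mapping $(v,w)\mapsto G(v,w)+(5v,0)$ is monotone on $\mathbf R^2$.

(d) $\|G'(y)\|\le3$ and $\|G'(y)-G'(\bar y)\|\le12\min\{1,\|y-\bar y\|\}$ for all $y,\bar y\in\mathbf R^2$.

*Proof.* The partial derivatives of $s$ are $s_v=\psi'\theta$ and $s_w=1-(1-\psi)\theta'$. Hence

$$|s_v|\le\tfrac32,\qquad\psi\le s_w\le1,\qquad s_v^2\le\tfrac92s_w.\tag{9}$$

With $\lambda=1-\varphi'(s-v-4)\in[0,1]$, we have

$$G'=\begin{pmatrix}-s_v&-s_w\\ \lambda s_v+1-\lambda&\lambda s_w\end{pmatrix}.$$

On the half-strip, $s=s_v=s_w=0$ and $s-v-4<0$. This proves (a). For $v=0$ and $w\ge7$, we have $s=w-\frac32$ and $\varphi(s-4)=s-\frac92$. This proves (b).

For (c), suppose first that $s_w<1$. Then $v>-2$ and $|s|\le|w|<2$, so $\lambda=1$. Thus $(1-\lambda)(1-s_w)=0$ everywhere, and the off-diagonal entries of $G'$ add up to

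$$\lambda(s_v-s_w)+(1-\lambda)(1-s_w)=\lambda(s_v-s_w).$$

By (9),

$$\lambda^2(s_v-s_w)^2\le\lambda(2s_v^2+2s_w^2)\le11\lambda s_w\le4(5-s_v)\lambda s_w.$$

The diagonal entries of $G'+\operatorname{diag}(5,0)$ are nonnegative, so this inequality shows that its symmetric part is positive semidefinite.

For (d), the Frobenius norm of $G'$ is at most $\sqrt{13/2}<3$. The functions $s_v$ and $s_w$ are $2$-Lipschitz, and $\lambda$ is $3$-Lipschitz. The four entries of $G'$ therefore have Lipschitz constants at most $2,2,10,5$, whose squares add up to less than $12^2$. □

The next lemma attaches $G$ to a given monotone mapping.

**Lemma 4.** Let $0<\epsilon\le LR/250$. Let $T:\mathbf R^D\to\mathbf R^D$ be monotone, continuously differentiable and $L/2$-Lipschitz. Suppose that a point $\tilde u$, a unit vector $e$ and a number $f$ satisfy

$$T(\tilde u)=-fe,\qquad0<f\le\epsilon,\qquad\|\tilde u\|\le R,\qquad e^T\tilde u\ge R/5.\tag{10}$$

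Put

$$F^0(v,u)=\big(2\epsilon+\tfrac L4v,\ T(u)\big),\qquad h_0=\frac{fR}{54\epsilon}.$$

Then there is a monotone, $L$-Lipschitz, continuously differentiable mapping $F$ with $F(0,\tilde u)=0$ and the following properties.

(a) $F$ and $F^0$ have the same value and Jacobian whenever $v\ge0$ and $|e^Tu|\le h_0$. In particular, $\|F\|\ge2\epsilon$ there.

(b) The Jacobian of $F-F^0$ has modulus of continuity at most $(150\epsilon/R)\min\{1,t/h_0\}$.

*Proof.* Let $B(v,u)=(v,e^Tu)$, so that $\|B\|=1$. Set

$$a=\frac{2\epsilon+f/3}{e^T\tilde u},\qquad\eta=\frac{2f}{9a},\qquad F(x)=F^0(x)+a\eta B^TG(Bx/\eta).$$

By (10), $a\le12\epsilon/R$. Hence $5a\le L/4$ and $\eta\ge h_0$. Lemma 3(c) shows that $F$ is monotone. Lemma 3(d) gives (b) and the Lipschitz bound $L/2+3a\le L$. Lemma 3(a) gives (a).

Finally, $e^T\tilde u/\eta=9\epsilon/f+\frac32\ge7$. By Lemma 3(b),

$$F(0,\tilde u)=\big(2\epsilon+\tfrac32a\eta-ae^T\tilde u,\ -fe+\tfrac92a\eta e\big)=0.\qquad□$$

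We hide $e$ among high powers of an orthogonal matrix. The next lemma is a version of the resisting oracle of Nemirovsky [10] and of the random rotation arguments in [3, 15].

**Lemma 5.** Let $m\ge2$ and $D\ge6m$. Let $b\in\mathbf R^D$ be a unit vector and $U$ an orthogonal matrix. Fix a measurable rule that produces $u_1,\dots,u_{m-1}$, where $u_j$ depends only on $b,Uu_1,\dots,Uu_{j-1}$. There is a number $\xi=\xi(U,b)\ge0$ such that

$$\begin{aligned}|b^TU^ib|&\le2m\xi&&(1\le i<2m),\\|u_j^TU^ib|&\le2m\xi\|u_j\|&&(1\le j<m\le i<2m).\end{aligned}\tag{11}$$

For each $b$, some $U$ has $\xi=0$. If $U$ has the Haar distribution, then $\mathbb E\xi^2\le18m^2/D$.

*Proof.* Apply Gram–Schmidt orthonormalization to the list

$$b,\ u_1,\dots,u_{m-1},\ Ub,\dots,U^{2m-1}b.$$

Whenever a vector lies in the current span, use instead the first coordinate vector that does not. This gives $q_1,\dots,q_M$, where $M=3m-1$. Each $q_j$ is determined by $b,Uq_1,\dots,Uq_{j-1}$. Put

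$$\xi^2=\sum_{1\le i\le j\le M}(q_i^TUq_j)^2.$$

Let $\Pi_i$ project onto the span of $q_1,\dots,q_i$, with $\Pi_0=0$. For $1\le i<2m$, the vector $y=(I-\Pi_{i-1})U^{i-1}b$ has norm at most one and lies in the span of $q_i,\dots,q_M$. Hence $\|\Pi_iUy\|\le\xi$, and by induction

$$\|\Pi_iU^ib\|\le\|\Pi_{i-1}U^{i-1}b\|+\xi\le i\xi.$$

Since $b=q_1$ and $u_j=\Pi_mu_j$, this proves (11).

To obtain $\xi=0$, define $Uq_j$ successively as a unit vector orthogonal to $q_1,\dots,q_j$ and to the earlier images. This is possible because $D\ge2M$. Then extend $U$ to an orthogonal matrix.

Now let $U$ be Haar distributed, and condition on the first $j-1$ images. By invariance and induction on $j$, the restriction of $U$ to $\{q_1,\dots,q_{j-1}\}^\perp$ is a uniformly distributed isometry onto the orthogonal complement of those images. Thus $Uq_j$ is uniform on the unit sphere of a subspace of dimension at least $D/2$. It follows that $\mathbb E(q_i^TUq_j)^2\le2/D$ for $i\le j$, and there are at most $9m^2$ terms. □

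The following variant of the classical shift example [10, 11] supplies the part of the cost that does not depend on $\omega$.

**Lemma 6.** Let $m\ge2$ and $n>6m$, and let $\Phi$ be flat at $x_0$. For every deterministic method, feasible or not, there is an admissible affine mapping such that each feasible point among the first $m-1$ evaluation points has residual at least $LR/(2\sqrt{m+1})$.

*Proof.* Fix a unit vector $b$ and put $\beta=R/\sqrt{m+1}$. Run the method on $\frac L2(v+\beta,\ u-Uu-\beta b)$, and choose $U$ with $\xi=0$ by Lemma 5. Set $e=U^mb$ and

$$F(v,u)=\tfrac L2\big(v+\beta-e^Tu,\ u-U(u-ee^Tu)-\beta b\big).$$

This is $L/2$ times the difference of the identity and a nonexpansive mapping, so it is monotone and $L$-Lipschitz. It vanishes at the feasible point $(0,\beta\sum_{i=0}^mU^ib)$, whose norm is $R$. The first $m-1$ points satisfy $e^Tu=0$, so the run on $F$ is the same. At those with $v\ge0$, the first component of $F$ is at least $L\beta/2$. □

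**Theorem 2.** Let $0<\epsilon\le LR/250$, and let $0<h\le R/500$ satisfy $\omega(h)\ge150\epsilon/R$. Put

$$m=\Big\lfloor\frac{LR^2}{500\,\epsilon h}\Big\rfloor.$$

(a) If $n>6m$ and $\Phi$ is flat at $x_0$, every deterministic feasible method has cost at least $m$ on some admissible mapping.

(b) For all sufficiently large $n$, there are a cube $\Phi$ and a point $x_0\in\Phi$ such that every randomized feasible method has cost at least $m$, with probability at least $9/10$, on some admissible mapping.

*Proof.* Note that $m\ge\lfloor LR/\epsilon\rfloor\ge250$. For a unit vector $b$ and an orthogonal matrix $U$, set

$$\beta=\frac{R}{2\sqrt m},\qquad T(u)=\frac L4(u-Uu-\beta b).$$

This mapping is monotone and $L/2$-Lipschitz. Define

$$\alpha_i=\min\Big\{1,\frac{2m-1-i}{m}\Big\},\qquad\tilde u=\beta\sum_{i=0}^{2m-1}\alpha_iU^ib,\qquad g=\frac1m\sum_{i=m}^{2m-1}U^ib.$$

Telescoping gives $(I-U)\tilde u=\beta(b-g)$, so $T(\tilde u)=-L\beta g/4$.

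Call $(U,b)$ *regular* if the Gram matrix $\Gamma$ of $b,Ub,\dots,U^{2m-1}b$ satisfies $\|\Gamma-I\|\le0.01$. The coefficient vectors of $g$ and $\tilde u/\beta$ have norms $m^{-1/2}$ and at most $\sqrt{2m}$. Hence, for a regular pair,

$$0.99\le\sqrt m\|g\|\le1.01,\qquad\|\tilde u\|\le R,\qquad g^T\tilde u\ge\beta\Big(\frac{m-1}{2m}-0.01\sqrt2\Big)\ge0.48\beta.$$

Take $e=g/\|g\|$ and $f=L\beta\|g\|/4$. Then

$$e^T\tilde u\ge\frac R5,\qquad\frac{LR}{9m}\le f\le\frac{LR}{7m}\le\epsilon.$$

Thus (10) holds, and Lemma 4 supplies a mapping $F$ with

$$h_0\ge\frac{LR^2}{486\,m\epsilon}\ge h.$$

Since $F^0$ is affine, Lemma 4(b) and (3) give assumption (iii). Therefore $F$ is admissible for $x_0=0$ whenever $(0,\tilde u)\in\Phi$.

Run the method on $F^0$, which is defined for every pair $(U,b)$. For each fixed seed, its first $m-1$ points $(v_j,u_j)$ obey a rule of the kind in Lemma 5. By (11), $\|\Gamma-I\|\le4m^2\xi$, and for a regular pair

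$$|e^Tu_j|\le3m^{3/2}\xi\|u_j\|.\tag{12}$$

Suppose that $v_j\ge0$ and $|e^Tu_j|\le h$ for all $j<m$. By Lemma 4(a) and induction on $j$, the run on $F$ then has the same first $m-1$ points. None of them is an $\epsilon$-solution.

For (a), choose $U$ with $\xi=0$. The pair is regular, the left side of (12) vanishes, and (5) gives both $v_j\ge0$ and $(0,\tilde u)\in\Phi$.

For (b), take

$$x_0=0,\qquad\ell=RD^{-1/5},\qquad\Phi=[0,2\ell]\times[-\ell,\ell]^D.$$

Let $b$ be uniform on the sphere and $U$ Haar distributed, independently of each other and of the seed. By Markov's inequality, $\xi\le D^{-2/5}$ except with probability at most $18m^2D^{-1/5}$. Feasibility gives $\|u_j\|\le RD^{3/10}$. Outside the exceptional event, and for large $D$, the pair is therefore regular and (12) gives

$$|e^Tu_j|\le3m^{3/2}RD^{-1/10}\le h.$$

It remains to place the zero in the cube. For any orthogonal $O$, replacing $(U,b)$ by $(OUO^T,Ob)$ preserves its distribution and sends $\tilde u$ to $O\tilde u$. Thus $\tilde u$ is rotationally invariant. A coordinate of a uniform unit vector has fourth moment at most $3/D^2$, so

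$$\Pr\big(\|\tilde u\|\le R,\ \|\tilde u\|_\infty>\ell\big)\le\frac{3R^4}{D\ell^4}=3D^{-1/5}.$$

Consequently, once $D$ exceeds a threshold independent of the method, with probability at least $9/10$ the pair defines an admissible $F$ and the cost on it is at least $m$. By Fubini's theorem, this holds with probability at least $9/10$ over the seed for some fixed pair. □

Let $\mathcal N(\epsilon)$ be the least $N$ with the following property: for every $n$, every closed convex $\Phi$ with nonempty interior and every $x_0\in\Phi$, some deterministic feasible method has cost at most $N$ on all admissible mappings. Define $\mathcal N_{\rm ran}(\epsilon)$ in the same way for randomized feasible methods, requiring success with probability at least $1/2$ on each mapping. Clearly $\mathcal N_{\rm ran}\le\mathcal N$.

**Theorem 3.** (a) Let $\omega(t)=Ht^\nu$, with $H\ge0$ and $0<\nu\le1$. For $0<\epsilon\le LR/250$,

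$$\mathcal N(\epsilon)=\Theta\left(\Big(\frac{LR}{\epsilon}\Big)^2+\frac{LR}{\epsilon}\Big(\frac{HR^{1+\nu}}{\epsilon}\Big)^{1/\nu}\right),\tag{13}$$

with constants depending only on $\nu$.

(b) For this modulus with fixed $L,R,H>0$, both $\mathcal N(\epsilon)$ and $\mathcal N_{\rm ran}(\epsilon)$ are $\Theta(\epsilon^{-1-1/\nu})$ as $\epsilon\to0$.

(c) For fixed $L,R$ and a general $\omega$, each of $\mathcal N(\epsilon)$ and $\mathcal N_{\rm ran}(\epsilon)$ is $O(\epsilon^{-2})$ if and only if $\omega(t)=O(t)$ as $t\to0$.

*Proof.* Put $Q=HR^{1+\nu}/\epsilon$. Theorem 1, with

$$R/\delta=\max\{3LR/\epsilon,\ (8Q)^{1/\nu}\},$$

gives the upper bound in (13). Lemma 6 gives $\mathcal N(\epsilon)\ge(LR/(2\epsilon))^2-2$.

If $(Q/300)^{1/\nu}\ge500$, Theorem 2 with $h=R(300/Q)^{1/\nu}$ supplies the second term of (13), for randomized methods as well. Otherwise that term is at most a constant multiple of the first. This proves (a). For $H>0$, the first case occurs for all small $\epsilon$, which proves (b).

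For (c), sufficiency follows from Theorem 1 with $\delta$ proportional to $\epsilon$. If $\omega(t)$ is not $O(t)$, concavity gives $\omega(t)/t\to\infty$ as $t\to0$. The least $h$ with $\omega(h)=150\epsilon/R$ then satisfies $h=o(\epsilon)$. Theorem 2(b) yields $\epsilon^2\mathcal N_{\rm ran}(\epsilon)\to\infty$. □

Thus feasibility multiplies the optimal deterministic cost by a factor of order $1+HR/L$ when the Jacobian is Lipschitz. For $\nu=1/2$, it changes the order from $\epsilon^{-2}$ to $\epsilon^{-3}$. If $\omega(t)=1/\log(1/t)$ near zero, Theorems 1 and 2 give $\log\mathcal N(\epsilon)=\Theta(1/\epsilon)$. MLSTM keeps its $O(\epsilon^{-2})$ bound in all these cases.

The assumption of a nonempty interior cannot be dropped. Take $\Phi=\{v=0\}$, $x_0=0$ and the affine monotone mapping $F(v,u)=L(R-e^Tu,\ ve)$, where $\|e\|=1$. Its zero is $(0,Re)$. Answer the first $n-2$ evaluations of a deterministic feasible method with $(LR,0)$, and then choose $e$ orthogonal to the $u$-components of those points. All these answers are correct, so the cost is at least $n-1$ for every $\epsilon<LR$.

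## 5 Application to Newton-type schemes

Lemma 4 hides the direction $e$ from the Jacobian as well as from the value. It therefore applies to *Newton-type methods*, by which we mean methods that receive both $F(x)$ and the full matrix $F'(x)$ at each evaluation. We replace the linear mapping $T$ by a chain whose links are flat at the origin. This device is used for variational inequalities and inclusions in [6, 18].

**Theorem 4.** Fix $L,R,H>0$ and $0<\nu\le1$, and let $\omega(t)=Ht^\nu$. There is $c_\nu>0$, depending only on $\nu$, with the following property. For all sufficiently small $\epsilon$, all sufficiently large $n$ (depending on $\epsilon$), and every $\Phi$ flat at $x_0$, each deterministic feasible Newton-type method has cost at least

$$c_\nu\Big(\frac{HR^{1+\nu}}{\epsilon}\Big)^{\kappa},\qquad\kappa=\frac{2(1+\nu)}{\nu(2+3\nu)},$$

on some admissible mapping.

*Proof.* For orthonormal vectors $b_1,\dots,b_{2m}$, put $\beta=R/(6m^{3/2})$, $c=H\beta^\nu/2$ and

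$$T(u)=c\Big(u-4m\beta b_1-\beta\sum_{i=1}^{2m-1}\varphi(b_i^Tu/\beta)\,b_{i+1}\Big).$$

The last term in the parentheses is nonexpansive in $u$, so $T$ is monotone and $2c$-Lipschitz. Its Jacobian has modulus at most $c\min\{1,t/\beta\}\le Ht^\nu/2$.

Let $\alpha_1=4m$. Put $\alpha_i=\alpha_{i-1}-\frac12$ for $2\le i\le m$, and $\alpha_i=\alpha_{i-1}-1$ for $m<i\le2m$. All these numbers lie in $[2m,4m]$. Define

$$\tilde u=\beta\sum_{i=1}^{2m}\alpha_ib_i,\qquad e=\frac1{\sqrt m}\sum_{i=m+1}^{2m}b_i,\qquad f=\frac{c\beta\sqrt m}{2}.$$

Then $T(\tilde u)=-fe$, $\|\tilde u\|\le R$ and $e^T\tilde u\ge R/3$. With $Q=HR^{1+\nu}/\epsilon$,

$$\frac f\epsilon=\frac{Q\,m^{-(2+3\nu)/2}}{4\cdot6^{1+\nu}}.$$

Let $m$ be the largest integer for which this ratio is at least $54(300/Q)^{1/\nu}$. As $\epsilon\to0$, the quotient $m/Q^\kappa$ tends to a positive constant depending only on $\nu$, while $f/\epsilon\to0$ and $c\to0$. Hence Lemma 4 applies for small $\epsilon$, with $h_0\ge R(300/Q)^{1/\nu}$. The modulus in Lemma 4(b) is then at most $Ht^\nu/2$, so $F$ is admissible.

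It remains to choose the vectors. Let $n>3m$. When the method proposes its $j$th point $(v_j,u_j)$, with $j\le m$, choose a unit vector $b_j$ orthogonal to $u_1,\dots,u_j$ and $b_1,\dots,b_{j-1}$. At the end, complete the orthonormal family with $b_{m+1},\dots,b_{2m}$ orthogonal to all the $u_j$.

Then $b_i^Tu_j=0$ for $i\ge j$. Since $\varphi(0)=\varphi'(0)=0$, the value and Jacobian of $F^0$ at the $j$th point depend only on $b_1,\dots,b_j$. They can therefore be returned at that moment. Since $v_j\ge0$ and $e^Tu_j=0$, Lemma 4(a) shows that they are also the value and Jacobian of $F$. All $m$ residuals are at least $2\epsilon$. □

The exponent $\kappa$ exceeds $2$ exactly when $3\nu^2+\nu<1$, that is, when $\nu<(\sqrt{13}-1)/6\approx0.434$. In this range, the derivative-free MLSTM has a better dimension-free worst-case order than every deterministic feasible Newton-type method. Moreover,

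$$1+\frac1\nu-\kappa=\frac{3(1+\nu)}{2+3\nu}<\frac32.$$

Exact Jacobians can therefore lower the deterministic exponent of Theorem 3 by less than $3/2$, however large that exponent is.

## 6 Conclusion

For solvable Lipschitz monotone systems with a $\nu$-Hölder continuous Jacobian, on convex sets with nonempty interior, the optimal dimension-free number of feasible evaluations has order $\epsilon^{-1-1/\nu}$. A projection scheme with extrapolated trial values attains this order, and randomization does not improve it. Consequently, no change of search direction, line search or relaxation can make the method of [7] feasible and preserve its dimension-free $O(\epsilon^{-2})$ bound on a class with $\nu<1$. For methods that also evaluate Jacobians we have proved only a lower bound, and the exact exponent remains open.
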